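# Solution Repair by Propagation: a Termination Dichotomy for Bounded Semialgebraic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the procedure of Blaise, Artigues and Benoist that repairs a perturbed feasible solution one constraint at a time, never reversing the direction of a variable. They proved that biconvex, path-connected binary constraints leave no choice to be made. On real variables, however, the procedure can run forever on such constraints although a repair exists.

We consider closed constraints of any arity on bounded real or integer variables. For a semialgebraic constraint used together with binary linear inequalities, success is guaranteed if and only if the constraint is a conjunction of convex binary constraints and finitely many disjunctions of two bounds. With $n$ real variables and $q$ such disjunctions, every repairable move is repaired within $(q+1)n-1$ rounds, and this bound is attained. For any other semialgebraic constraint, one extra inequality suffices to defeat the procedure.

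The upper bound rests on a theorem for all networks of median-closed constraints, which bounds the number of rounds by the gaps in the feasible values of the variables. In particular, $n-1$ rounds suffice when the solution set of such a network is path-connected, without any convexity assumption.

**Keywords:** Constraint propagation – Solution repair – Median closure – Termination – Local search

## 1 Introduction

A small change to a good solution of a tightly constrained problem usually makes it infeasible. Blaise, Artigues and Benoist (2020) [6] deal with this in LocalSolver by repairing the violated constraints in turn, each variable being shifted in one direction only. Their main theoretical result [6, Proposition 2] concerns binary constraints that are closed, biconvex and path-connected. Whenever such a constraint can be repaired, it has a *necessary* repair, which every other repair extends.

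This condition is only sufficient, it is limited to two variables, and it does not bound the number of steps. It does not even imply termination (Example 3). We first determine which constraints, of any arity, have necessary repairs. We then give tight bounds on the length of the propagation, and characterize the bounded, closed, semialgebraic constraints for which success is guaranteed in the presence of binary linear inequalities.

On finite domains, the constraints of [6] are connected row convex in the sense of Deville *et al.* (1999) [12]. Jeavons *et al.* (1998) [16] related this class to closure under the median, and Bessiere *et al.* (2009) [5] used it to compare bound and arc consistency. Our characterization of necessary repairs is a short application of classical facts on median algebras [3]. The main contribution of this paper is the study of termination.

In general, bound propagation behaves badly. Bordeaux *et al.* (2011) [8] showed that computing its fixpoint is NP-hard for binary linear constraints on integers. On real variables it may converge only in the limit [4], even with two variables per inequality [11]. Exact algorithms for these inequalities therefore add binary search, variable elimination or cycle updates, as in Aspvall and Shiloach (1980) [1], Hochbaum and Naor (1994) [15], and Dadush *et al.* [11]. Kumar (2005) [17] and Comin and Rizzi (2018) [9] handle precedences together with disjunctions of intervals. The closest general result we know is that of Bodirsky and Mamino (2018) [7], who solve median-closed *piecewise linear* constraints by propagation combined with variable elimination.

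Those algorithms need no initial solution. We show that when one is available, propagation alone is exact for a large class of nonlinear constraints, in a number of steps independent of the numerical data, and we identify where this class ends. For real linear inequalities, our bound is essentially the Bellman–Ford argument behind [1], and we do not claim that case as new. The Boolean case goes back to Even *et al.* (1976) [14].

Section 2 defines the procedure, and Section 3 characterizes necessary repairs. Section 4 bounds the number of rounds. Section 5 proves the main result, Theorem 4. Section 6 treats the constraints that lack necessary repairs, such as disjunctive resource constraints and ternary inequalities.

## 2 Repair mechanism: definitions and algorithm

A *network* has $n$ variables $X_1,\dots,X_n$ and $m$ constraints. Each domain $D_i$ is a compact real interval or a finite interval of integers, and $D=\prod_i D_i$. A *constraint* is a closed subset of the product of the domains of its variables. We also regard it as a subset of $D$. These assumptions hold throughout the paper.

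The set of feasible solutions is denoted $S$. We are given an initial solution $a\in S$ and a *move*, which is any point $x\in D$.

**Definition 1 (Repair).** *We write $y_i\preceq z_i$ if $y_i$ lies in the closed interval with endpoints $a_i$ and $z_i$, and $y_i\prec z_i$ if moreover $y_i\ne z_i$. We write $y\preceq z$ if $y_i\preceq z_i$ for all $i$. A repair of $y$ for a set $C$ is a point $z\in C$ with $y\preceq z$. It is necessary if $z\preceq z'$ for every repair $z'$ of $y$ for $C$. A move is repairable if it has a repair for $S$.*

The relation $\preceq$ is a partial order with least element $a$, and it expresses the no-backtracking rule of [6]. A necessary repair for a constraint changes only the variables of that constraint. The next property shows that it is the projection computed in [6].

**Property 1.** Suppose that $y$ has a repair for a constraint $C$. Let $\pi_i$ be the projection of $y_i$ on the smallest interval containing the $i$-th coordinates of all these repairs. A necessary repair exists if and only if $\pi\in C$, and it then equals $\pi$.

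*Proof.* If $y_i>a_i$, then $\pi_i$ is the least $i$-th coordinate of a repair. If $y_i<a_i$, it is the greatest. If $y_i=a_i$, it lies between $a_i$ and each of these coordinates. Thus $y\preceq\pi\preceq z$ for every repair $z$, so $\pi$ is necessary if it belongs to $C$. Conversely, if $z$ is necessary, then $z_i$ lies between $y_i$ and $z'_i$ for every repair $z'$, so $z_i=\pi_i$. □

**Algorithm 1** Repair of a move $x$

```
y ← x
while y violates some constraint do
    choose a violated constraint C
    if y has no repair for C then stop (failure)
    if y has no necessary repair for C then stop (blocked)
    y ← the necessary repair of y for C          (one step)
return y (success)
```

A *run* is a sequence $x=y^0\preceq y^1\preceq\cdots$ produced by this algorithm. Where a run is blocked, the implementation in [6] makes a random choice. Section 6 shows that no such choice is safe.

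**Definition 2 (Round).** *A round is a segment $y^h,\dots,y^k$ of a run, with $h<k$, such that every constraint contains at least one of these points. A run has at most $r$ rounds if it does not contain $r+1$ rounds with pairwise disjoint sets of steps.*

**Remark 1.** Suppose that the constraints are kept in a first-in first-out queue without duplicates, every constraint outside the queue being satisfied. A pass over the current content of the queue filters at most $m$ constraints. A completed pass either makes no step and empties the queue, or is a round. A bound of $r$ rounds for repairable moves therefore gives at most $(r+1)m$ calls to the filter. If the queue is not empty by then, the move is not repairable.

## 3 Repair of a single constraint

Let $\operatorname{med}$ denote the coordinatewise median of three points. A set is *median-closed* if it contains the median of any three of its points. We use two standard facts, both checked coordinate by coordinate.

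- The point $y\wedge z=\operatorname{med}(a,y,z)$ is the greatest lower bound of $y$ and $z$ for $\preceq$.
- If $y,z\preceq g$, then $y\vee z=\operatorname{med}(g,y,z)$ is their least upper bound. Its $i$-th coordinate is whichever of $y_i,z_i$ is closer to $g_i$.

**Theorem 1.** *For a constraint $C$ of any arity, the following are equivalent.*

1. *$C$ is median-closed.*
2. *For every $a\in C$, every point that has a repair for $C$ has a necessary one.*
3. *The same holds for the points that differ from $a$ in one coordinate.*

*Proof.* (1 ⇒ 2) The repairs of a point form a compact set. Let $z$ be a repair minimizing $\|z-a\|_1$. For any repair $z'$, the point $z\wedge z'$ is a repair and $z\wedge z'\preceq z$. By minimality $z\wedge z'=z$, so $z\preceq z'$.

(2 ⇒ 3) This is immediate.

(3 ⇒ 1) Let $\mu=\operatorname{med}(u,v,w)$ with $u,v,w\in C$. Keeping $v,w,\mu$ fixed, choose such a $u$ minimizing $\|u-\mu\|_1$. Suppose that $u_i\ne\mu_i$. Take $a=u$, and let $y$ be $u$ with its $i$-th coordinate set to $\mu_i$.

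Since $y\preceq\mu=v\wedge w$, both $v$ and $w$ are repairs of $y$. The necessary repair $z$ thus satisfies $y\preceq z\preceq\mu$. Each $z_j$ lies between $u_j$ and $\mu_j$, so $\operatorname{med}(z,v,w)=\mu$. As $z_i=\mu_i$, the point $z$ is strictly closer to $\mu$ than $u$, a contradiction. Hence $\mu=u\in C$. □

**Definition 3 (Notched convex constraint).** *A bound is a condition $X_i\le c$ or $X_i\ge c$. A clause is a disjunction of two bounds, possibly on the same variable. A convex binary constraint requires at most two variables to lie in a closed convex set. A constraint is notched convex if it is a conjunction of convex binary constraints and finitely many clauses.*

The following facts are essentially known [7, 16]. Together with Theorem 1, they recover Proposition 2 of [6].

**Property 2.** Notched convex constraints are median-closed. So are the biconvex, path-connected binary constraints of [6].

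*Proof.* Median closure is preserved by intersections, so for the first claim it suffices to treat clauses and half-planes. Consider three feasible points with median $\mu$. For a clause, two of them satisfy the same bound, and then so does $\mu$. For $\alpha X_1+\beta X_2\le\gamma$, two of them satisfy $\alpha X_1\ge\alpha\mu_1$ and two satisfy $\beta X_2\ge\beta\mu_2$. One satisfies both, so $\alpha\mu_1+\beta\mu_2\le\gamma$.

For the second claim, translate so that $\mu=0$, and suppose that $0\notin C$. Up to reflections, two of the points are $(\alpha,0)$ and $(0,\beta)$ with $\alpha,\beta>0$, and the third has nonpositive coordinates. Biconvexity means that the rows and columns of $C$ are intervals, so $C$ contains no point $(t,0)$ or $(0,t)$ with $t\le0$. The third point thus lies in the open negative quadrant. No path in $C$ can leave this quadrant, whether it is continuous or made of integer steps of $\ell_\infty$-length one. This contradicts path-connectedness. □

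## 4 Repair of networks of median-closed constraints

In this section, all constraints are median-closed and $x\neq a$ is a repairable move. Since $S$ is median-closed, $x$ has a necessary repair for $S$, denoted $g$.

**Lemma 1.** *No run fails or is blocked, and every point $y$ of a run satisfies $x\preceq y\preceq g$. A finite run returns $g$. A run with infinitely many rounds converges to $g$.*

*Proof.* If $y\preceq g$, then $g$ is a repair of $y$ for every constraint. By Theorem 1, the next step exists and its result is $\preceq g$. A feasible point $y$ with $x\preceq y\preceq g$ equals $g$. Finally, the coordinates of a run are monotone and bounded, so they converge. If there are infinitely many rounds, the limit lies in every constraint, since constraints are closed. □

### 4.1 A bound on the number of rounds

**Definition 4 (Last gap).** *The last gap $G_i$ of $X_i$ is the set of values $v\in D_i$ with $a_i\prec v\preceq g_i$ such that no $s\in S$ satisfies $v\preceq s_i\prec g_i$.*

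In other words, $G_i$ consists of $g_i$ and the infeasible values immediately before it. It is empty if $g_i=a_i$. The key observation is that every round makes progress inside one of these sets.

**Lemma 2.** *Let $z^0\preceq\dots\preceq z^r=y$, with $z^0\ne y$ and $x\preceq y\preceq g$. Suppose that every constraint contains one of the points $z^h$. Then some $i$ satisfies $z^0_i\neq y_i$ and $y_i\in G_i$.*

*Proof.* Let $U=\{i: z^0_i\ne y_i\}$. This set is nonempty, and $a_i\prec y_i$ for $i\in U$. Suppose that $y_i\notin G_i$ for all $i\in U$. For each $i\in U$, there is then $s^i\in S$ with
$$y_i\preceq s^i_i\prec g_i .$$
Replacing $s^i$ by $s^i\wedge g$ preserves its $i$-th coordinate, so we may assume $s^i\preceq g$.

We merge these solutions. Start with $s=a$. While some $i\in U$ has $s_i\prec y_i$, replace $s$ by $s\vee s^i$. This happens at least once, and at most once for each $i$. At the end, $s\in S$, $s\preceq g$, and $y_i\preceq s_i$ for all $i\in U$. If $j$ is the last index used, then $s_j=s^j_j\prec g_j$.

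The point
$$w=z^h\vee s=\operatorname{med}(g,z^h,s)$$
does not depend on $h$. Indeed, it agrees with $s$ on $U$, and all the $z^h$ coincide outside $U$. Every constraint contains $g$, $s$ and some $z^h$, hence contains $w$. So $w\in S$ and $x\preceq y\preceq w$, which forces $g\preceq w$. This contradicts $w_j=s_j\prec g_j$. □

**Theorem 2.** *In a network of median-closed constraints, let $x\ne a$ be a repairable move whose last gaps are finite. Every run has at most $\sum_i|G_i|-1$ rounds.*

*Proof.* Lemma 2 applies to each round. It also applies to the sequence $a\preceq x$, because $a$ satisfies every constraint. Each application gives a pair $(i,v)$ with $v\in G_i$ such that $X_i$ arrives at $v$ during that sequence. A variable never returns to a value it has left, so these pairs are distinct. □

### 4.2 Repair of connected networks

**Corollary 1.** *In a network of median-closed constraints, suppose that the values taken by each $X_i$ on $S$ form an interval of $D_i$. Then every run from a repairable move has at most $n-1$ rounds. This applies when $S$ is path-connected, in the real or the integer sense, and in particular to all networks of convex binary constraints on real variables.*

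*Proof.* Every value of $D_i$ between $a_i$ and $g_i$ occurs in a solution, so $G_i\subseteq\{g_i\}$. A continuous path, or an integer path with steps of $\ell_\infty$-length one, takes all intermediate values in each coordinate. For convex constraints on real variables, $S$ is convex. □

Path-connectedness thus plays two roles. For a single biconvex constraint it removes choices, as shown in [6]. For the whole network it gives termination after at most $nm$ filter calls, whatever the size of the domains.

### 4.3 Repair of binary linear inequalities on integer variables

We use the following theorem of Cook *et al.* [10] (see [19, Theorem 17.3]). Let $A$ be an integer matrix with $n$ columns, whose subdeterminants are at most $\Delta$ in absolute value. If an integer solution of $Az\le b$ is not optimal among integer solutions for a linear objective, then a strictly better integer solution exists within $\ell_\infty$-distance $n\Delta$.

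**Corollary 2.** *Let the variables be integer, and let the constraints be the rows of $Az\le b$. Suppose that $A$ is an integer matrix with at most two nonzero entries per row and subdeterminants at most $\Delta\ge1$ in absolute value. Then every run from a repairable move has at most $n^2\Delta-1$ rounds, independently of $b$ and of the domains.*

*Proof.* Adding the domain bounds as rows does not increase $\Delta$. Suppose that $g_i>a_i$, the opposite case being symmetric. Then $g$ does not minimize $X_i$ on $S$, so some $s\in S$ has $g_i-n\Delta\le s_i<g_i$. Hence $|G_i|\le n\Delta$, and Theorem 2 applies. □

**Example 1.** Let $X,Y\in\{0,\dots,N\}$, $N\ge2$, with constraints $(N-1)X\le NY$ and $NY\le(N-1)X$. Here $\Delta=N$. From $a=(0,0)$ and $x=(1,0)$, the only run visits $(1,1),(2,1),(2,2),\dots,(N,N-1)$. Each of its $2N-2$ steps is a round. The last gaps have sizes $N$ and $N-1$, so Theorem 2 is attained, and the linear dependence on $\Delta$ cannot be improved.

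### 4.4 Repair of notched convex constraints

We now allow clauses, which can create infinite last gaps on real variables. As in [9], we use the fact that a monotone variable crosses a threshold only once.

**Theorem 3.** *Consider a network of notched convex constraints. Let $q$ be the number of distinct clauses in their descriptions, plus $|D_i|-1$ for each integer variable $X_i$. Every run from a repairable move succeeds, and has at most $(q+1)n-1$ rounds.*

*Proof.* Replace each integer domain by its convex hull. For all consecutive values $j,j+1$ of that domain, add the clause $(X_i\le j)\vee(X_i\ge j+1)$ to every constraint involving $X_i$. The runs do not change. We may therefore assume that all variables are real and that there are at most $q$ clauses.

For a constraint $C$, let $C^\circ\supseteq C$ be the conjunction of its convex parts. Consider a step from $y$ to $z$ on $C$. Since $z\in C^\circ$, the point $y$ has a necessary repair $z^\circ$ for $C^\circ$, and $y\preceq z^\circ\preceq z$. Call the step a *jump* if $z^\circ\ne z$.

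At a jump, $z^\circ$ violates a clause of $C$, since otherwise $z\preceq z^\circ$. One bound of this clause is false at $z^\circ$ and true at $z$. It is therefore true at every point $\succeq z$, and the clause cannot cause a later jump. So there are at most $q$ jumps.

The jumps cut the run into at most $q+1$ segments. Each is the beginning of a run on the network of the constraints $C^\circ$, from a move that has the repair $g$. A round contained in a segment is also a round for that network. By Corollary 1, each segment has at most $n-1$ rounds. Counting also the rounds that contain a jump, we obtain at most
$$(q+1)(n-1)+q=(q+1)n-1 .$$

Finally, suppose that a run is infinite, and keep only the constraints chosen infinitely often. A tail of the run is a run on this subnetwork, from a repairable move, with infinitely many rounds. This contradicts the bound just proved. So every run is finite, and succeeds by Lemma 1. □

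**Example 2.** Take $n\ge2$ real variables in $[0,q+1]$, the $n-1$ precedences $X_i\le X_{i+1}$, and the $q$ clauses
$$(X_n\le j-1)\vee(X_1\ge j+1),\qquad 1\le j\le q .$$
Let $a=0$ and $x=(1,0,\dots,0)$. The value $j$ travels from $X_1$ to $X_n$ in $n-1$ steps. If $j\le q$, the $j$-th clause then sets $X_1=j+1$. Only one constraint is violated at a time, so the run is unique and each step is a round. There are exactly $(q+1)n-1$ steps. Theorem 3 is thus tight for all $n\geq 2$ and $q\ge 0$, and so is Corollary 1.

## 5 Characterization of the constraints with guaranteed repair

We first observe that necessary repairs do not ensure success.

**Example 3.** Let $X,Y\in[0,1]$, with constraints $X\le Y^2$ and $Y\le X$. Both are closed, biconvex and path-connected. From $a=(0,0)$, the move $(1/2,0)$ has the repair $(1,1)$. After $2k$ steps, the only run is at $X=Y=2^{-1/2^k}$. It never reaches a feasible solution.

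A constraint is *semialgebraic* if it is defined by a finite Boolean combination of polynomial inequalities. This covers piecewise linear constraints, and every constraint on bounded integer variables. A *copy* of a constraint is the same relation on any tuple of distinct variables with the same domains.

**Theorem 4.** *Let $C$ be a closed semialgebraic constraint of any arity, on bounded real or integer variables. The following are equivalent.*

1. *$C$ is notched convex.*
2. *In every network of copies of $C$ and binary linear inequalities, for every initial solution and every repairable move, every run succeeds.*
3. *In every network made of $C$ and at most one binary linear inequality, for every initial solution and every repairable move changing one variable, some run succeeds.*

*When these conditions hold, the bound of Theorem 3 applies. If $C$ is median-closed but not notched convex, there are a network, an initial solution and a move as in 3 for which every run is infinite.*

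The empty constraint satisfies all three conditions, so we assume $C\ne\emptyset$. The proof examines the tangents to the boundary of $C$. If they are all valid inequalities, they give the convex part of a description of $C$. If one is not, it gives an infinite run.

### 5.1 Frontiers and tangent inequalities

A *signed variable* is a function $z\mapsto z_i$ or $z\mapsto-z_i$, where $X_i$ is a variable of $C$. The next lemma is the classical Helly argument for majority operations [2, 16].

**Lemma 3.** *If $C$ is median-closed and $y\notin C$, there are signed variables $\varphi,\psi$ such that no $z\in C$ has both $\varphi(z)\ge\varphi(y)$ and $\psi(z)\le\psi(y)$.*

*Proof.* No point of $C$ satisfies all the bounds $X_i\le y_i$ and $X_i\ge y_i$ on its variables. Take a minimal subfamily with this property. If it has at least three members, dropping each of three members in turn gives three points of $C$. Every member holds at two of these points, hence at their median, a contradiction. So the subfamily has one or two members, and any bound can be written in either of the stated forms. □

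**Definition 5 (Frontier).** *For signed variables $\varphi,\psi$, the frontier is the function*
$$f(t)=\min\{\psi(z): z\in C,\ \varphi(z)\ge t\},\qquad t\in I=[\min\nolimits_C\varphi,\ \max\nolimits_C\varphi].$$
*An interior point $t$ of $I$ is regular if $f$ is continuously differentiable with positive derivative near $t$. The tangent inequality at a regular point $t$ is*
$$\psi\ \ge\ f(t)+f'(t)(\varphi-t).$$

**Property 3.** The frontier is nondecreasing and left-continuous, and $\psi(z)\ge f(\varphi(z))$ for all $z\in C$. If $t$ is regular, some point of $C$ has $(\varphi,\psi)=(t,f(t))$.

*Proof.* Monotonicity and the inequality follow from the definition. If $t_k\uparrow t$, a limit point of minimizers for the $t_k$ shows that $f(t)\le\lim f(t_k)$, which gives left-continuity. If $t$ is regular, then $f(t')>f(t)$ for all $t'>t$, so a minimizer for $t$ has $\varphi=t$. □

**Lemma 4.** *If $C$ is median-closed and semialgebraic, and all its tangent inequalities hold on $C$, then $C$ is notched convex.*

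*Proof.* Each frontier is semialgebraic. A semialgebraic function of one variable is continuously differentiable outside a finite set, and the zeros of its derivative form a finite union of points and intervals [13]. So finitely many points cut $I$ into open pieces, on each of which either $f$ is constant or every point is regular.

Consider the following conditions, for all signed variables $\varphi,\psi$:

- the bound $\varphi\le\max_C\varphi$;
- all tangent inequalities;
- for each piece $(\alpha,\beta)$ on which $f$ has a constant value $v$, the clause $(\varphi\le\alpha)\vee(\psi\ge v)$.

Grouped by pairs of variables, the first two kinds form convex binary constraints. The clauses are finite in number, and hold on $C$ by Property 3. It remains to show that a point $y\in D$ satisfying all these conditions belongs to $C$.

Suppose not. Take $\varphi,\psi$ from Lemma 3, and let $t=\varphi(y)$. The bounds give $t\in I$, and
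$$f(t)>\psi(y)\ge\min\nolimits_C\psi=f(\min I).$$
Hence $t>\min I$, and some piece $(\alpha,\beta)$ has $\alpha<t\le\beta$. By left-continuity, there is $t'\in(\alpha,t)$ with $f(t')>\psi(y)$. If $t'$ is regular, $y$ violates the tangent inequality at $t'$. Otherwise $f$ is constant on the piece, and $y$ violates its clause. Both cases are contradictions. □

### 5.2 Construction of an infinite run

**Lemma 5.** *Let $C$ be median-closed, and let $a\in C$ violate a tangent inequality. There are a binary linear inequality $L$ satisfied by $a$, and a move changing one variable, such that the move is repairable in the network $\{C,L\}$ and every run is infinite.*

*Proof.* Let $\tau$ be a regular point with
$$\psi(a)<f(\tau)+f'(\tau)(\varphi(a)-\tau).\tag{1}$$

1. *Normalization.* If $\psi=-\varphi$, then $f$ is constant and has no regular point. If $\psi=\varphi$, then $f(t)=t$ near $\tau$ by Property 3, and (1) is false. So $\varphi$ and $\psi$ involve different variables. Both variables are real, as they take infinitely many values on $C$.

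   Since $\psi(a)\ge f(\varphi(a))$, we have $\varphi(a)\ne\tau$. If $\varphi(a)>\tau$, then $\psi(a)>f(\tau)$, and we replace $(\varphi,\psi,\tau)$ by $(-\psi,-\varphi,-f(\tau))$. By Property 3, the new frontier $h$ satisfies $h(-f(t))=-t$ for $t$ near $\tau$. So $-f(\tau)$ is regular for $h$, with derivative $1/f'(\tau)$, and its tangent inequality defines the same half-plane. We may therefore assume $\varphi(a)<\tau$.

2. *The inequality.* Let $\ell$ be the affine function with $\ell(\varphi(a))=\psi(a)$ and $\ell(\tau)=f(\tau)$. Let $L$ be the inequality $\psi\le\ell(\varphi)$, which $a$ satisfies. By (1), the slope of $\ell$ exceeds $f'(\tau)>0$. So there is $t_0\in(\varphi(a),\tau)$ such that all points of $[t_0,\tau]$ are regular and
$$f(t)>\ell(t)>\psi(a)\qquad\text{for } t_0\le t<\tau.\tag{2}$$

3. *The move.* For $t\in[t_0,\tau]$, let $x^t$ be the point $a$ with $\varphi$ set to $t$. A point $c\in C$ with $(\varphi,\psi)=(t,f(t))$ is a repair of $x^t$ for $C$. So $x^t$ has a necessary repair $b^t$ for $C$, and $x^t\preceq b^t\preceq c$. Since $\psi(a)<f(t)$, this gives $\varphi(b^t)=t$ and $\psi(b^t)\le f(t)$. By Property 3, $\psi(b^t)=f(t)$.

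   If $t\le t'$, then $x^t\preceq x^{t'}\preceq b^{t'}$, and hence $b^t\preceq b^{t'}$. We take $x^{t_0}$ as the move. It is repairable, because $b^\tau$ satisfies both $C$ and $L$.

4. *An invariant.* Every point $y$ of a run satisfies $y\preceq b^t$ for some $t\in[t_0,\tau)$. This holds initially, and a step on $C$ preserves it because $b^t\in C$.

   For a step on $L$, define $t'$ by $\ell(t')=f(t)$. Since $\ell(t)<f(t)<f(\tau)=\ell(\tau)$, we have $t<t'<\tau$. Let $e$ be the point $b^t$ with $\varphi$ raised to $t'$. Then $e$ satisfies $L$, and $y\preceq b^t\preceq e\preceq b^{t'}$. The necessary repair of $y$ for $L$ is therefore $\preceq b^{t'}$.

The invariant gives $t_0\le\varphi(y)<\tau$ throughout the run. A feasible $y$ would satisfy $f(\varphi(y))\le\psi(y)\le\ell(\varphi(y))$, contrary to (2). So no run succeeds. By Lemma 1, no run fails or is blocked, and thus every run is infinite. □

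*Proof of Theorem 4.* Theorem 3 gives 1 ⇒ 2 and the bound, and 2 ⇒ 3 is immediate. If $C$ is median-closed but not notched convex, then some point of $C$ violates a tangent inequality by Lemma 4, and Lemma 5 gives the last assertion.

Now assume 3. In the network made of $C$ alone, every repairable move changing one variable has a successful run, hence a necessary repair. So $C$ is median-closed by Theorem 1. The last assertion then shows that $C$ is notched convex. □

## 6 Repair of constraints that are not median-closed

The disjunctive resource constraint $|X-Y|\ge1$ contains $(0,1)$, $(1,0)$ and $(2,1)$, but not their median $(1,1)$. The ternary inequality $X+Y+Z\le2$ contains $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$, but not $(1,1,1)$. On such constraints a run can be blocked, and one might hope for a good rule to continue it.

The next proposition rules out any guarantee for rules that look only at the current constraint. With Boolean variables, it also rules out complete polynomial-time methods, unless P = NP. Its second part is the repair analogue of the maximality theorem of Bodirsky and Mamino [7, Theorem 6.1].

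**Proposition 1.** *Let $C$ be a fixed constraint that is not median-closed.*

1. *There are $a\in C$ and a move $x$, changing one variable and having repairs for $C$, with the following property. For each of these repairs $y$, there is a bound $B$, satisfied by $a$ and $x$, such that $x$ has a repair for $C\cap B$ but $y$ has none.*
2. *It is NP-hard to decide whether a move changing one variable is repairable, in networks of copies of $C$ and rational binary linear inequalities where Boolean variables are allowed.*

*Proof.* 1. By Theorem 1, some move $x$ changing one variable has repairs but no necessary one. Given a repair $y$, there are thus a repair $z$ and an index $i$ such that $y_i$ is outside the interval between $a_i$ and $z_i$. Let $B$ be a bound on $X_i$ that holds on this interval and excludes $y_i$. It holds at $a$, $x$ and $z$, and fails at every point $\succeq y$.

2. Let $u^1,u^2,u^3\in C$ have median $\mu\notin C$. Let $K_r$ be the smallest box containing the two points other than $u^r$. Then $K_1\cap K_2\cap K_3=\{\mu\}$. Since $C$ is closed, we can enlarge these boxes to rational boxes whose common intersection still misses $C$.

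Given Boolean literals $\lambda_1,\lambda_2,\lambda_3$, place a copy of $C$ on new variables, and require these variables to lie in $K_r$ whenever $\lambda_r=0$. As the domains are bounded, this is expressed by binary inequalities $\pm X\le\beta+M\lambda_r$ with a large constant $M$. The requirements cannot be met if all three literals are false, and $u^r$ meets them if $\lambda_r$ is true. We have thus encoded $\lambda_1\vee\lambda_2\vee\lambda_3$.

Given a 3-CNF formula, add a Boolean variable $W$. Replace each disjunction $l_1\vee l_2\vee l_3$ by $(\neg W\vee l_1\vee Z)\wedge(\neg Z\vee l_2\vee l_3)$, with $Z$ new, and encode the result as above. Setting all Boolean variables to $0$ and every copy of $C$ to $u^1$ gives a feasible solution. The move $W=1$ is repairable if and only if the formula is satisfiable. □

## 7 Conclusion

We have divided the closed semialgebraic constraints on bounded variables into three classes, according to how they behave alongside binary linear inequalities. Constraints that are not median-closed can force an unsafe choice. Those that are median-closed but not notched convex never force a choice, but one inequality can make the repair infinite. On notched convex constraints, every repairable move is repaired within the tight bound of Theorem 3.

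Two limitations remain. The necessity part of Theorem 4 uses semialgebraicity, through Lemma 4, whereas Theorems 1 to 3 do not, and we have no corresponding characterization for arbitrary closed constraints. Also, on integer variables the parameter $q$ includes the domain sizes. Corollaries 1 and 2 remove this dependence for connected networks and for binary linear inequalities with bounded subdeterminants, but Example 1 shows that no bound in $n$ and $m$ alone holds in general.

## References

[1] Aspvall, B., Shiloach, Y.: A polynomial time algorithm for solving systems of linear inequalities with two variables per inequality. SIAM J. Comput. **9**(4), 827–845 (1980)

[2] Baker, K.A., Pixley, A.F.: Polynomial interpolation and the Chinese remainder theorem for algebraic systems. Math. Z. **143**, 165–174 (1975)

[3] Bandelt, H.J., Hedlíková, J.: Median algebras. Discrete Mathematics **45**, 1–30 (1983)

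[4] Belotti, P., Cafieri, S., Lee, J., Liberti, L.: On feasibility based bounds tightening. Optimization Online, preprint 3325 (2012)

[5] Bessiere, C., Petit, T., Zanuttini, B.: Making bound consistency as effective as arc consistency. In: IJCAI 2009, pp. 425–430 (2009)

[6] Blaise, L., Artigues, C., Benoist, T.: Solution repair by inequality network propagation in LocalSolver. In: Parallel Problem Solving from Nature, PPSN 2020. doi:10.1007/978-3-030-58112-1_23 (2020)

[7] Bodirsky, M., Mamino, M.: A polynomial-time algorithm for median-closed semilinear constraints. arXiv:1808.10068 (2018)

[8] Bordeaux, L., Katsirelos, G., Narodytska, N., Vardi, M.Y.: The complexity of integer bound propagation. J. Artif. Intell. Res. **40**, 657–676 (2011)

[9] Comin, C., Rizzi, R.: On restricted disjunctive temporal problems: faster algorithms and tractability frontier. arXiv:1805.02183 (2018)

[10] Cook, W., Gerards, A.M.H., Schrijver, A., Tardos, É.: Sensitivity theorems in integer linear programming. Mathematical Programming **34**, 251–264 (1986)

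[11] Dadush, D., Koh, Z.K., Natura, B., Végh, L.A.: An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634

[12] Deville, Y., Barette, O., Van Hentenryck, P.: Constraint satisfaction over connected row-convex constraints. Artificial Intelligence **109**, 243–271 (1999)

[13] van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)

[14] Even, S., Itai, A., Shamir, A.: On the complexity of timetable and multicommodity flow problems. SIAM J. Comput. **5**, 691–703 (1976)

[15] Hochbaum, D.S., Naor, J.: Simple and fast algorithms for linear and integer programs with two variables per inequality. SIAM J. Comput. **23**(6), 1179–1192 (1994)

[16] Jeavons, P., Cohen, D., Cooper, M.C.: Constraints, consistency and closure. Artificial Intelligence **101**, 251–265 (1998)

[17] Kumar, T.K.S.: On the tractability of restricted disjunctive temporal problems. In: ICAPS 2005 (2005)

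[19] Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
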